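\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Sharp Error Bounds for Riemannian Autoencoders:\\ Optimal Constants and the Choice of Base Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pullback geometry of an anisotropic normalizing flow yields a Riemannian autoencoder (RAE), a non-linear counterpart of principal component analysis. Diepeveen, Batzolis, Shumaylov and Sch\"onlieb bounded its mean squared error by $\eps C_\varphi\tr(\A)+o(\eps)$, where $\A$ is the latent covariance and at most a fraction $\eps$ of the latent variance is discarded. The remainder is not quantified, and $C_\varphi$ can be exponential in the ambient dimension. In this work, we remove the remainder and determine the optimal constant under the same hypotheses. For bounded volume distortion, this constant is logarithmic in the distortion instead of linear. In general, it still grows exponentially with the dimension, at a rate that we compute. We then show that a different base point gives a much stronger guarantee. For every flow density with finite variance, there is one base point at which the RAEs of all latent dimensions have at most $9$ times the error of the best possible decoder, and the factor $9$ is optimal. This yields the dimension-free bound $9\eps\tr(\A)\,\E\|D\varphi^{-1}\|_{\op}^2$, which has no analogue at the usual base point. A version with higher moments covers arbitrary data densities.
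\end{abstract}

\section{Introduction}

Data in high dimension can often be described by a few non-linear coordinates. Pullback Riemannian geometry extracts such coordinates from a diffeomorphism $\varphi$ that flattens the data. The resulting \emph{Riemannian autoencoder} (RAE) encodes through the logarithmic map at a base point and decodes through the exponential map \citep{diepeveen2024}. Its approximate data manifolds are nested geodesic subspaces, so the latent dimension can be chosen after training, as in principal component analysis (PCA). Ordered representations are truncated in a similar way elsewhere \citep{rippel2014,bekasov2020,galperin2026}.

Choosing the dimension requires an error bound. \citet{diepeveen2025} learn $\varphi$ together with a diagonal latent covariance $\A$, and place the base point at the mode $\varphi^{-1}(0)$. Their main theorem states that discarding at most a fraction $\eps$ of the latent variance gives a mean squared error of at most
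\begin{equation}\label{eq:old}
\eps\,C_\varphi\tr(\A)+o(\eps),\qquad
C_\varphi=\inf_{\beta\in[0,\frac12)}\frac{L_\beta K_\beta}{1-2\beta}\Bigl(\frac{1+\beta}{1-2\beta}\Bigr)^{d/2}.
\end{equation}
Here $d$ is the ambient dimension, and $L_\beta$ and $K_\beta$ are weighted suprema of the stretch and the volume distortion of $\varphi^{-1}$, defined in \eqref{eq:LK}. For constant Jacobian determinant, \citet{diepeveen2026} later bounded the first moment of the error at the same base point, again through suprema and with a remainder $o(\eps)$. These remainders matter. For fixed $\A$ and small enough $\eps$, no coordinate is discarded, so an asymptotic statement does not certify any RAE that actually compresses.

Related non-asymptotic results are known in sensitivity analysis. The best decoder for a given encoder is a conditional mean, whose error \citet{zahm2020} bound through the Gaussian Poincar\'e inequality. They also record the elementary bound for freezing Gaussian inputs of a globally Lipschitz map at their mean. However, the ranges of conditional means need be neither geodesic nor nested. Freezing one prescribed set of variables at a random point costs, on average, twice the error of the conditional mean \citep{sobol1996,sobol2007}. This gives a good point for each latent dimension separately, whereas a nested family of RAEs has to use the same point for all of them.

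This leads to our question: What is the best error guarantee for an RAE at the mode, and how much better can one do at another base point?

\subsection{Contributions}

We answer both parts with optimal constants.
\begin{itemize}
\item For the RAE and the hypotheses of \eqref{eq:old}, we prove a bound without remainder. Its constant is optimal for every $d$, every $\beta$ and all bounds on $L_\beta$ and $K_\beta$ (Theorem~\ref{thm:mode}). We also determine how this constant grows (Proposition~\ref{prop:size}).
\item For every flow density with finite variance, we show that a single base point makes the RAEs of all dimensions optimal among decoders up to a factor $9$, and that no smaller factor is possible (Theorem~\ref{thm:nine}). The resulting bound is dimension-free and involves only the average stretch. Theorem~\ref{thm:any} extends it to data that do not follow the model.
\item We determine exactly which moments of the stretch control the error at the mode (Proposition~\ref{prop:moments}). In particular, the training loss of \citet{diepeveen2025} does not control it once four or more coordinates are discarded.
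\end{itemize}
The second result rests on a sharp inequality for functions of independent variables (Lemmas~\ref{lem:upper} and~\ref{lem:lower}), which to our knowledge is new.

\subsection{Outline}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:mode} treats the RAE at the mode, and Section~\ref{sec:base} lets the base point vary. Section~\ref{sec:learning} relates the bounds to the training of flows, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}

Throughout, $d\ge2$, $\varphi:\R^d\to\R^d$ is a smooth diffeomorphism with inverse $f:=\varphi^{-1}$, and $\A=\diag(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$.

\textit{Vectors and Norms}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $y=(y_{\le k},y_{>k})$ for the splitting of $y\in\R^d$ after $k$ coordinates. We let $Z\sim\mathcal N(0,\I)$ and $Y=\A^{1/2}Z$. For a function $g$ on $\R^d$ we set $\|g\|_r:=(\E|g(Y)|^r)^{1/r}$.

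\textit{Densities}. With $q(y):=y^\top\A^{-1}y$, the \emph{unimodal density} and the \emph{flow density} are
\[
p(x)\propto e^{-q(\varphi(x))/2}\qquad\text{and}\qquad \hat p(x)\propto e^{-q(\varphi(x))/2}\,|\det D_x\varphi| .
\]
The bound \eqref{eq:old} concerns $p$. The density $\hat p$ is the law of $f(Y)$. It is the one fitted in training, and it may be multimodal. The two agree when $\det D\varphi$ is constant, for instance for \emph{additive coupling layers} $\varphi(x)=(x_{\le j}-g(x_{>j}),x_{>j})$.

\textit{Riemannian Autoencoders}. Consider a base point $\bar x=f(b)$ with $b\in\R^d$. Under the pullback of the Euclidean metric by $\varphi$ we have $\log_{\bar x}x=D_bf[\varphi(x)-b]$ and $\exp_{\bar x}(D_bf[v])=f(b+v)$ \citep[Prop.~2.1]{diepeveen2024}. The first $k$ vectors of the orthonormal frame $D_bf[e_1],\dots,D_bf[e_d]$ give the encoder and decoder
\[
E_k^b(x):=(\varphi(x)-b)_{\le k},\qquad D_k^b(u):=f(b_{\le k}+u,\,b_{>k}).
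\]
Thus $D_k^b\circ E_k^b$ freezes the last $d-k$ latent coordinates at $b_{>k}$. Its error under a density $\mu$ is
\[
R_k(b;\mu):=\E_{X\sim\mu}\bigl|D_k^b(E_k^b(X))-X\bigr|^2 .
\]
We set $\tau_k:=\sum_{i>k}a_i$. For $\eps\in[0,1]$, we let $d_\eps$ be the least $k\ge1$ with $\tau_k\le\eps\tr(\A)$. The quantity bounded in \eqref{eq:old} is $R_{d_\eps}(0;p)$.\footnote{The RAE of \citet{diepeveen2026} also has this form. Diagonalize $D_0f\,\A\,(D_0f)^\top=\mathbf U\mathbf B\mathbf U^\top$ and replace $(\varphi,\A)$ by $(\mathbf U^\top D_0f\,\varphi,\mathbf B)$.}

\textit{Distortion}. For $\beta\ge0$, the suprema in \eqref{eq:old} are
\begin{equation}\label{eq:LK}
L_\beta:=\sup_y\frac{\|D_yf\|_{\op}^2}{e^{\beta q(y)/2}},\qquad
K_\beta:=\sup_y\frac{|\det D_yf|}{e^{\beta q(y)/2}}\cdot\sup_y\frac{|\det D_yf|^{-1}}{e^{\beta q(y)/2}}\ \ge 1 .
\end{equation}
The average stretch of order $r\ge2$ is $M_r:=(\E\|D_Yf\|_{\op}^r)^{1/r}$.

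\section{Riemannian autoencoders at the mode}\label{sec:mode}

We start with the setting of \eqref{eq:old}. For $z=(u,t)\in\R^{d-1}\times\R$, define
\[
G(z):=e^{\beta|u|^2/2}\Bigl(\int_0^te^{\beta s^2/4}\,ds\Bigr)^2 .
\]
This is the squared length of the segment from $(u,0)$ to $(u,t)$ when lengths are stretched by $e^{\beta|z|^2/4}$. For $\beta\in[0,\frac12)$ and $K\ge1$, let $\Lambda_{d,\beta}(K)$ be the unique $\lambda>0$ with
\begin{equation}\label{eq:Lambda}
K\,\E\bigl[(G(Z)-\lambda)_+\,e^{\beta|Z|^2/2}\bigr]=\E\bigl[(\lambda-G(Z))_+\,e^{-\beta|Z|^2/2}\bigr].
\end{equation}
This number is the optimal constant. The results of this section are proved in Appendix~\ref{app:mode}.

\begin{theorem}\label{thm:mode}
Let $\beta\in[0,\frac12)$, $L>0$ and $K\ge1$. Furthermore, let $\varphi$ and $\A$ satisfy $L_\beta\le L$ and $K_\beta\le K$.

Then, $R_k(0;p)\le L\Lambda_{d,\beta}(K)\tau_k$ for all $k$. In particular,
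\begin{equation}\label{eq:mode}
R_{d_\eps}(0;p)\le\eps\,L\,\Lambda_{d,\beta}(K)\tr(\A)\qquad\text{for all }\eps\in[0,1].
\end{equation}
In addition, for every $d,\beta,L,K$ as above and every $\lambda<\Lambda_{d,\beta}(K)$, there are $\varphi$, $\A$ and $\eps>0$ that satisfy the hypotheses and have $R_{d_\eps}(0;p)>\eps L\lambda\tr(\A)$. One can take $\eps$ arbitrarily small, with $d-1\le\tr(\A)\le d$.
\end{theorem}

To compare \eqref{eq:mode} with \eqref{eq:old}, we need the size of the solution of \eqref{eq:Lambda}.

\begin{proposition}\label{prop:size}
Let $\beta\in[0,\frac12)$ and $K\ge1$.

Then,
\begin{enumerate}[label=(\roman*)]
\item for every $s\ge1$ with $(s+1)\beta<1$,
\[
\Lambda_{d,\beta}(K)\le\frac{2s-1}{1-(s+1)\beta}\Bigl[K\Bigl(\frac{1+\beta}{1-(s+1)\beta}\Bigr)^{d/2}\Bigr]^{1/s};
\]
\item $\Lambda_{d,0}(K)\le1+2\sqrt{\log K}+2\log K$, and $\Lambda_{d,0}(K)\sim2\log K$ as $K\to\infty$;
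\item for fixed $d$ and $\beta>0$, we have $\Lambda_{d,\beta}(K)=K^{\beta/(1-\beta)+o(1)}$ as $K\to\infty$;
\item for fixed $\beta>0$, if $d\to\infty$ and $d^{-1}\log K\to\kappa\in[0,\infty)$, then
\[
\frac1d\log\Lambda_{d,\beta}(K)\to\min_{1\le s<1/\beta-1}\frac{\Phi(s)}{s},\qquad\text{where }\ \Phi(s):=\kappa+\frac12\log\frac{1+\beta}{1-(s+1)\beta}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The choice $s=1$ in (i) gives the constant in \eqref{eq:old}, so \eqref{eq:old} holds with no remainder. The further gain can be large. Suppose that $d=1024$ and that we know only that the singular values of $D\varphi$ lie in $[1/1.1,\,1.1]$. Then we may take $\beta=0$ and $K=1.1^{2048}$. Theorem~\ref{thm:mode} replaces the factor $K>10^{84}$ by $\Lambda_{d,0}(K)<420$.
\end{remark}

\begin{remark}
For fixed $K$ and $\beta>0$, the constant in \eqref{eq:old} has exponential rate $\Phi(1)$. Since $\Phi$ is convex, this rate is optimal exactly when $\Phi'(1)\ge\Phi(1)$, that is, for $\beta\ge\beta_*\approx0.396$. As $\beta\to0$, we have $\Phi(1)\sim3\beta/2$, while the optimal rate is asymptotic to $\beta/2$ (use $\Phi(s)\ge s\beta/2$ and $s=\beta^{-1/2}$). The optimal rate is positive for every $\beta>0$, so these hypotheses cannot give a dimension-free bound at the mode.
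\end{remark}

\begin{remark}\label{rem:convex}
\citet{diepeveen2025} also consider densities $p_\psi\propto e^{-\psi\circ\varphi}$ with $\psi$ smooth and strongly convex, but bound the error only for quadratic $\psi$. For $\beta=0$, our optimal constant covers this whole class. If $\nabla^2\psi\succeq\A^{-1}$, $L_0\le L$ and $K_0\le K$, and if $b$ is the mean of the density proportional to $e^{-\psi}$, then $R_k(b;p_\psi)\le L\Lambda_{d,0}(K)\tau_k$ for all $k$.
\end{remark}

\section{Riemannian autoencoders at an adapted base point}\label{sec:base}

At the mode, the decoder evaluates $f$ on the subspace $\{y_{>k}=0\}$, where $f$ may behave very differently than on typical data. We now keep the geometry and the frame, and move only the base point. The encoder then changes by a translation, so the benchmark
\[
V_k:=\inf_{D:\R^k\to\R^d\text{ measurable}}\ \E_{X\sim\hat p}\bigl|D(E_k^b(X))-X\bigr|^2
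\]
does not depend on $b$. It allows a separate and unconstrained decoder for each $k$. The next result shows that one nested family of geodesic subspaces competes with all of these decoders. The results of this section are proved in Appendix~\ref{app:base}.

\begin{theorem}\label{thm:nine}
Let $\varphi$ and $\A$ be such that the flow density $\hat p$ has finite second moment.

Then, there is a point $b\in\R^d$ such that
\begin{equation}\label{eq:nine}
R_k(b;\hat p)\le9\,V_k\le9\sum_{i>k}a_i\,\E|\partial_if(Y)|^2\qquad\text{for all }k=1,\dots,d.
\end{equation}
In particular, if $M_2<\infty$,
\begin{equation}\label{eq:nine-eps}
R_{d_\eps}(b;\hat p)\le9\,\eps\,M_2^2\tr(\A)\qquad\text{for all }\eps\in[0,1].
\end{equation}
In addition, the factor $9$ in the first inequality of \eqref{eq:nine} is optimal. For every $C<9$ there are $d$, $\A$ and an additive coupling layer $\varphi$ such that every $b\in\R^d$ has $R_k(b;\hat p)>CV_k$ for some $k$.
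\end{theorem}

\begin{remark}
For $b\sim\mathcal N(0,\A)$ and a single $k$, the identity $\E_bR_k(b;\hat p)=2V_k$ is that of \citet{sobol2007}. A random base point does not give Theorem~\ref{thm:nine}, even for $\varphi=\mathrm{id}$. If $a_i=2^{-i}$, then $R_k(b;\hat p)/V_k\ge b_{k+1}^2/(2a_{k+1})$, and the maximum of the right-hand side over $k$ is typically of order $\log d$.
\end{remark}

When the Jacobian determinant is not constant, $p$ differs from $\hat p$, and real data follow neither density exactly. To cover both situations, we measure the mismatch of a density $\mu$ by
\[
\Delta_r(\mu):=\|\mu/\hat p\|_{L^{r/(r-2)}(\hat p)},\qquad r\ge2,
\]
where $r=2$ corresponds to the $L^\infty$-norm. Note that $\Delta_r(\hat p)=1$.

\begin{theorem}\label{thm:any}
Let $r\in[2,\infty)$, and let $\varphi$ and $\A$ satisfy $M_r<\infty$.

Then, there is a point $b\in\R^d$ such that, for every density $\mu$ with $\Delta_r(\mu)<\infty$ and every $\eps\in[0,1]$,
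\[
R_{d_\eps}(b;\mu)\le9\pi^2(r-1)\,\eps\,\Delta_r(\mu)\,M_r^2\tr(\A).
\]
In addition, the unimodal density satisfies $\Delta_4(p)M_4^2\le C_\varphi$.
\end{theorem}

So, at the price of an absolute constant and a change of base point, $C_\varphi$ can always be replaced by a product of two averages that is never larger.

\section{Error bounds from regularized training}\label{sec:learning}

The training loss of \citet{diepeveen2025} adds two penalties to the negative log-likelihood: the volume loss $\E(\log|\det D_X\varphi|)^2$ and the isometry loss $\E\|(D_X\varphi)^\top D_X\varphi-\I\|_F^2$. Since both are averages, one may ask whether averages already control the error at the mode. The answer depends on the number of discarded coordinates, with the same threshold as in Morrey's inequality. The proof is in Appendix~\ref{app:moments}.

\begin{proposition}\label{prop:moments}
Let $1\le k<d$, $m:=d-k$ and $r\in[2,\infty)$.

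Then,
\begin{enumerate}[label=(\roman*)]
\item if $r>m$, we have $R_k(0;\hat p)\le c_{m,r}M_r^2\tau_k$, where $c_{1,r}=1$ and $c_{m,r}=\frac{r+2}{r-2}\bigl(\frac r{r-m}\bigr)^2$ for $m\ge2$;
\item if $r\le m$, then for every $\A$ and every $N>0$ there is a sequence of additive coupling layers along which $M_r\to1$ and $\liminf R_k(0;\hat p)\ge N^2$. If $m\ge4$, their isometry loss under $p=\hat p$ also tends to $0$.
\end{enumerate}
\end{proposition}

By (ii), a flow can fit the data exactly, have zero volume loss and arbitrarily small isometry loss, and still have an arbitrarily large error at the mode. Hence the change of base point in \eqref{eq:nine-eps} is necessary. After that change, an isometry loss on the \emph{inverse} flow does control the error. Indeed, if $\delta^2:=\E\|(D_Yf)^\top D_Yf-\I\|_F^2$ is finite, then $M_2^2\le1+\delta$, and the point $b$ of Theorem~\ref{thm:nine} satisfies
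\[
R_{d_\eps}(b;\hat p)\le9(1+\delta)\,\eps\tr(\A)\qquad\text{for all }\eps\in[0,1].
\]

\section{Conclusions}\label{sec:conclusions}

We have turned the asymptotic error bound for Riemannian autoencoders into an inequality that holds at every threshold with the best possible constant. At the mode, the original hypotheses force exponential growth in the dimension whenever $\beta>0$. At a suitable base point, a nested geodesic family of decoders for the flow density loses at most a factor $9$ against arbitrary decoders, and this factor is sharp.

Two questions remain. Our construction of the base point uses exact conditional expectations, and we have not studied how to find it from samples. Moreover, we have proved that $9$ is optimal in the comparison with the best decoder, but the best constant in the consequence \eqref{eq:nine-eps} may be smaller.

\appendix

\section{Proofs of Theorem~\ref{thm:mode} and Proposition~\ref{prop:size}}\label{app:mode}

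In all appendices, $\vartheta:\R\to[0,1]$ is a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use the standard estimate $(\E|Z_1|^v)^{2/v}\le v-1$ for $v\ge2$. By the triangle inequality in $L^{v/2}$, it implies
\begin{equation}\label{eq:gauss}
(\E|Y_{>k}|^v)^{2/v}\le(v-1)\tau_k .
\end{equation}

\paragraph{Auxiliary lemma}
Call a measurable function $w$ \emph{admissible} if $e^{-\beta|z|^2/2}\le w(z)\le Ke^{\beta|z|^2/2}$ for all $z$. For such $w$, write $\E_wg:=\E[w(Z)g(Z)]/\E[w(Z)]$. The following is an instance of the extremal principle for intervals of measures of \citet{derobertis1981}.

\begin{lemma}\label{lem:band}
Equation \eqref{eq:Lambda} has a unique solution $\Lambda=\Lambda_{d,\beta}(K)$. Every admissible $w$ satisfies $\E_wG\le\Lambda$. Equality holds for the function $w_*$ that equals $Ke^{\beta|z|^2/2}$ on $\{G>\Lambda\}$ and $e^{-\beta|z|^2/2}$ elsewhere.
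\end{lemma}

\begin{proof}
Both sides of \eqref{eq:Lambda} are finite, because $\beta<\frac12$ and
\begin{equation}\label{eq:G}
G(z)\le z_d^2\,e^{\beta|z|^2/2}.
\end{equation}
The left side minus the right side is continuous and strictly decreasing in $\lambda$. It is positive at $0$ and tends to $-\infty$, so it has a unique zero $\Lambda$. For admissible $w$ we have $w\,(G-\Lambda)\le w_*\,(G-\Lambda)$ pointwise, and the latter function has Gaussian mean zero by \eqref{eq:Lambda}.
\end{proof}

\paragraph{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
\emph{Upper bound.} If $X\sim p$, then the density of $\A^{-1/2}\varphi(X)$ with respect to $\mathcal N(0,\I)$ is proportional to
\begin{equation}\label{eq:w}
w(z):=|\det D_{\A^{1/2}z}f|\cdot\sup_y\bigl\{|\det D_yf|^{-1}e^{-\beta q(y)/2}\bigr\}.
\end{equation}
This function is admissible because $K_\beta\le K$.

Fix $y=\A^{1/2}z$ and put $y^t:=(y_{\le k},ty_{>k})$ for $t\in[0,1]$. For each $i>k$ we have $q(y^t)\le|z|^2-z_i^2+t^2z_i^2$. Let $G_i$ be $G$ with the coordinates $i$ and $d$ interchanged. Integrating $Df$ along $t\mapsto y^t$ gives
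\[
|f(y)-f(y^0)|^2\le L\sum_{i>k}a_iz_i^2\Bigl(\int_0^1e^{\beta q(y^t)/4}\,dt\Bigr)^2\le L\sum_{i>k}a_iG_i(z).
\]
Admissibility is invariant under permutations of the coordinates, so $\E_wG_i\le\Lambda$ by Lemma~\ref{lem:band}. Hence $R_k(0;p)\le L\Lambda\tau_k$.

\emph{Optimality.} We make the last component of $f$ use the full permitted stretch, and let the first component produce the weight $w_*$. Let $\chi_n:\R^d\to[0,1]$ be smooth, compactly supported and equal to $1$ on $\{|z|\le n\}$. For $z=(u,t)$, define
\begin{align*}
h_n(u,t)&:=\int_0^t\exp\Bigl(\tfrac\beta4\,\chi_n(u,s)\,(|u|^2+s^2)\Bigr)ds,\\
w_n(z)&:=1-\chi_n(z)+\chi_n(z)\bigl[\vartheta_n(z)Ke^{\beta|z|^2/2}+(1-\vartheta_n(z))e^{-\beta|z|^2/2}\bigr],
\end{align*}
where $\vartheta_n:=\vartheta(n(G-\Lambda))$. Each $w_n$ is smooth and admissible, and $h_n^2\le G$. Moreover, $w_n\to w_*$ and $h_n^2\to G$ pointwise. Dominated convergence gives $\E_{w_n}h_n^2\to\Lambda$. Fix $n$ with $\E_{w_n}h_n^2>\lambda$, and drop the index.

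We have $1\le\partial_th\le e^{\beta|z|^2/4}$, and the integrand defining $h$ equals $1$ outside a compact set. So $H(u,t):=(u,h(u,t))$ is a diffeomorphism of $\R^d$ with bounded differential. The function $\omega:=(w/\partial_th)\circ H^{-1}$ is smooth, positive and equal to $1$ outside a compact set. Therefore
\[
S(v):=\Bigl(\int_0^{v_1}\omega(s,v_2,\dots,v_d)\,ds,\ v_2,\dots,v_d\Bigr)
\]
is also a diffeomorphism with bounded differential. The composition $T:=S\circ H$ has bounded differential, last component $h$, and $\det DT=w$.

For $\sigma\in(0,1)$ and $c>0$, put
\[
\A:=\diag(1,\dots,1,\sigma^2),\qquad \Sigma:=\diag(\sigma,\dots,\sigma,1),\qquad f(y):=c\,\sigma\,\Sigma\,T(\A^{-1/2}y).
\]
With $z=\A^{-1/2}y$, we get $D_yf=c\,\Sigma\,D_zT\,\Sigma$. Its determinant is a constant multiple of $w(z)$, so $K_\beta\le K$. The $(d,d)$ entry of $\Sigma\,D_zT\,\Sigma$ is $\partial_th$, and all other entries are $O(\sigma)$ uniformly in $z$. Hence
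\[
\|D_yf\|_{\op}\le c\,(1+C_0\sigma)\,e^{\beta|z|^2/4}
\]
with $C_0$ independent of $\sigma$. The choice $c:=\sqrt L/(1+C_0\sigma)$ gives $L_\beta\le L$.

Finally, take $\eps:=\sigma^2/\tr(\A)$, so that $d_\eps=d-1$. Since $h(u,0)=0$, the last component of $f(y)-f(y_{\le d-1},0)$ is $c\sigma h(z)$. Thus
\[
R_{d_\eps}(0;p)\ge c^2\sigma^2\,\E_wh^2=\eps L\tr(\A)\,\frac{\E_wh^2}{(1+C_0\sigma)^2},
\]
which exceeds $\eps L\lambda\tr(\A)$ for all small $\sigma$.
\end{proof}

\paragraph{Proof of the proposition}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
(i) Let $w$ be admissible and put $\alpha:=(s+1)\beta$. We have $\E[w(Z)]\ge(1+\beta)^{-d/2}$. By Jensen's inequality and \eqref{eq:G},
\[
(\E_wG)^s\le K(1+\beta)^{d/2}\,\E\bigl[|Z_d|^{2s}e^{\alpha|Z|^2/2}\bigr]=K(1+\beta)^{d/2}(1-\alpha)^{-s-d/2}\,\E|Z_d|^{2s}.
\]
Now use $\E|Z_d|^{2s}\le(2s-1)^s$ and Lemma~\ref{lem:band}.

(ii) Here $G=z_d^2$ and $1\le w\le K$. The case $K=1$ is immediate. For $K>1$ and $\theta\in(0,\frac12)$, Jensen's inequality and the usual chi-square estimate \citep{laurent2000} give
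\[
\theta\,\E_wG\le\log\E_we^{\theta G}\le\log K-\tfrac12\log(1-2\theta)\le\log K+\theta+\frac{\theta^2}{1-2\theta}.
\]
The upper bound follows with $1/\theta=2+(\log K)^{-1/2}$. For the lower bound, fix $\eta\in(0,1)$. Take $w=K$ on $B:=\{z_d^2\ge2(1-\eta)\log K\}$ and $w=1$ elsewhere. Since $K\,\Prob(Z\in B)=K^{\eta+o(1)}\to\infty$, we get $\E_wG\ge(2-2\eta-o(1))\log K$.

(iii) and (iv). The upper bounds follow from (i), by letting $s\uparrow1/\beta-1$ for (iii) and by fixing a minimizer $s$ for (iv). A minimizer exists because $\Phi$ diverges at the right endpoint.

For the lower bounds, let $\rho>0$ and $B:=\{(u,t):\rho\le|u|^2\le\rho+1,\ 1\le t\le2\}$. On $B$ we have $G\ge e^{\beta\rho/2}$. Taking $w$ maximal on $B$ and minimal elsewhere gives
\begin{equation}\label{eq:shell}
\Lambda_{d,\beta}(K)\ge\tfrac12\,e^{\beta\rho/2}\min\bigl\{1,\ K(1+\beta)^{d/2}e^{\beta\rho/2}\,\Prob(Z\in B)\bigr\}.
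\end{equation}
For fixed $d$ we have $\Prob(Z\in B)=e^{-\rho/2+O(\log\rho)}$ as $\rho\to\infty$. The choice $\rho=2\log K/(1-\beta)$ proves (iii).

For (iv), put $x:=(1-(s+1)\beta)^{-1}$ and $\rho:=xd$. Stirling's formula for the chi-square density gives $d^{-1}\log\Prob(Z\in B)\to-\frac12(x-1-\log x)$. Since $\Phi'(s)=\beta x/2$ and $x-1=(s+1)\beta x$, inequality \eqref{eq:shell} yields
\[
\liminf\frac1d\log\Lambda_{d,\beta}(K)\ge\Phi'(s)+\min\{0,\ \Phi(s)-s\Phi'(s)\}.
\]
At the minimizer, either $s\Phi'(s)=\Phi(s)$, or $s=1$ and $\Phi'(1)\ge\Phi(1)$. In both cases the right-hand side equals $\Phi(s)/s$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:convex}]
Let $W$ have density proportional to $e^{-\psi}$, so that $b=\E W$. The law of $W$ has a log-concave density with respect to $\mathcal N(0,\A)$. For such laws, the theorem of \citet{harge2004} states that $\E g(W-b)\le\E g(Y)$ for all convex $g$.

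Under $p_\psi$, the law of $\varphi(X)$ is that of $W$ reweighted by a function $w$ with $1\le w\le K$. Put $\Lambda:=\Lambda_{d,0}(K)$ and $\zeta_i:=(W_i-b_i)/\sqrt{a_i}$. The function $g(t):=t^2-\Lambda+(K-1)(t^2-\Lambda)_+$ is convex, so
\[
\E[w(W)(\zeta_i^2-\Lambda)]\le\E g(\zeta_i)\le\E g(Z_i)=0,
\]
where the last step is \eqref{eq:Lambda}. Hence $\E|(\varphi(X)-b)_{>k}|^2\le\Lambda\tau_k$. The claim follows because $f$ is $\sqrt L$-Lipschitz.
\end{proof}

\section{Proofs of Theorems~\ref{thm:nine} and~\ref{thm:any}}\label{app:base}

\paragraph{Auxiliary lemmas}
Let $\xi_1,\dots,\xi_N$ be independent real random variables, and let $F$ be a square-integrable Borel function of them with values in a Euclidean space. In the next two lemmas, $\|\cdot\|$ is the $L^2$-norm for these variables. For $0\le k\le N$, we can remove the last $N-k$ variables by averaging or by freezing:
\[
\bar F_k(y_{\le k}):=\E F(y_{\le k},\xi_{>k}),\qquad F_k^b(y_{\le k}):=F(y_{\le k},b_{>k}).
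\]
Put $v_k:=\|F-\bar F_k\|^2$. Conditional expectation is an orthogonal projection, so
\begin{equation}\label{eq:pyth}
\|F-F_k^b\|^2=v_k+\|F_k^b-\bar F_k\|^2 .
\end{equation}

\begin{lemma}\label{lem:upper}
There is a point $b$ such that $\|F-F_k^b\|^2\le9v_k$ for all $0\le k\le N$.
\end{lemma}

\begin{proof}
We choose $b_N,\dots,b_1$ in turn, as in the method of conditional expectations. Each choice keeps $F_k^b$ close to an auxiliary function $c_k$, which lags behind the martingale $\bar F_k$ and thereby anticipates the later choices.

For $k\ge1$, the increment $\delta_k:=\bar F_k-\bar F_{k-1}$ is orthogonal to all square-integrable functions of $\xi_{\le k-1}$, and $\|\delta_k\|^2=v_{k-1}-v_k$. We define functions $h_k$ of $\xi_{\le k}$ with $\|h_k\|^2=v_k/2$. Let $h_0$ be any constant vector of squared norm $v_0/2$. Given $h_{k-1}$, orthogonality gives
\[
\|h_{k-1}+\delta_k\|^2=\tfrac32v_{k-1}-v_k\ge\tfrac12v_k .
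\]
So there is $\theta_k\in[0,1]$ such that $h_k:=\theta_k(h_{k-1}+\delta_k)$ has the required norm. Put $c_k:=\bar F_k-h_k$. Then $c_k-c_{k-1}=(1-\theta_k)(h_{k-1}+\delta_k)$, and hence
\begin{equation}\label{eq:centres}
\|c_k-c_{k-1}\|=\sqrt{\tfrac32v_{k-1}-v_k}-\sqrt{\tfrac12v_k}.
\end{equation}

We now choose $b$ by downward induction so that
\begin{equation}\label{eq:invariant}
\|F_k^b-c_k\|\le3\sqrt{v_k/2}\qquad\text{for all }k.
\end{equation}
For $k=N$, both sides vanish. Suppose that $b_{>k}$ has been chosen and that \eqref{eq:invariant} holds for this $k\ge1$. The function $c_{k-1}$ does not depend on $\xi_k$. By Fubini's theorem, the average of $\|F_{k-1}^b-c_{k-1}\|^2$ over $b_k$, drawn from the law of $\xi_k$, is therefore $\|F_k^b-c_{k-1}\|^2$. Choose $b_k$ for which the value is at most this average. By \eqref{eq:centres}, \eqref{eq:invariant} and the Cauchy--Schwarz inequality in $\R^2$,
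\[
\|F_{k-1}^b-c_{k-1}\|\le\|F_k^b-c_k\|+\|c_k-c_{k-1}\|
\le\sqrt2\sqrt{v_k}+\sqrt{\tfrac32v_{k-1}-v_k}
\le\sqrt3\sqrt{\tfrac32v_{k-1}} .
\]
The right-hand side is $3\sqrt{v_{k-1}/2}$, which completes the induction.

Finally, $\|F_k^b-\bar F_k\|\le\|F_k^b-c_k\|+\|h_k\|\le4\sqrt{v_k/2}=\sqrt{8v_k}$. The claim follows from \eqref{eq:pyth}.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $1<c<\sqrt8$. Then, there are independent two-valued variables $\xi_1,\dots,\xi_N$ and a real function $F$ of them with the following properties. We have $0<v_k\le1$ for all $k<N$, and for every possible value $b$ of $(\xi_1,\dots,\xi_N)$ there is $k<N$ with $\|F-F_k^b\|^2\ge(1+c^2)v_k$.
\end{lemma}

\begin{proof}
We add one variable at a time. At stage $n$, we have variables $\xi_1,\dots,\xi_n$ and a real martingale $s_0=0,s_1,\dots,s_n$ in their filtration with $\|s_n\|<1$. Put $U_k:=1-\|s_k\|^2>0$. Call a function $g$ of $\xi_{\le n}$ \emph{blocked} if for every $b$ there is $k\le n$ with
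\begin{equation}\label{eq:blocked}
\|g_k^b-s_k\|^2\ge c^2U_k .
\end{equation}
We also maintain a blocked function $g$ whose relative distance $\alpha:=\|g-s_n\|/\sqrt{U_n}$ lies in $(0,c]$. At stage $0$, we take the constant $g=c$, so that $\alpha=c$.

Given stage $n$, put $e:=(g-s_n)/\alpha$, so that $\|e\|^2=U_n$. The function $s_n+\alpha e=g$ is blocked. So is $s_n-ce$, which satisfies \eqref{eq:blocked} with $k=n$. Let $\xi=\xi_{n+1}$ be a new independent variable with values $\alpha$ and $-c$, and put
\[
g':=s_n+\xi e .
\]
Freezing $\xi$ produces one of these two blocked functions. Hence, for every $b$, the function $g'$ satisfies \eqref{eq:blocked} for some $k\le n$. It remains to choose the law of $\xi$.

\emph{Case 1: $\alpha\le1/c$.} Choose the law with $\E\xi=0$, so that $\E\xi^2=\alpha c\le1$. Stop with $N:=n+1$ and $F:=g'$. Then $\bar F_k=s_k$ for $k\le n$, and $\|F\|^2=\|s_n\|^2+\alpha cU_n\le1$. Thus $v_k=\|F\|^2-\|s_k\|^2\in(0,U_k]$. The lemma now follows from \eqref{eq:pyth} and \eqref{eq:blocked}.

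\emph{Case 2: $\alpha>1/c$.} Put
\[
\gamma:=2-\frac{c^2}4\in(0,2),\qquad\eta:=\frac\gamma{8c^2},\qquad\theta:=\frac1{1+\alpha^2},
\]
and let $\Prob(\xi=-c)=\eta$. Then $\E\xi^2=\alpha^2+\eta(c^2-\alpha^2)$, and the variance of $\xi$ is $\sigma^2=\eta(1-\eta)(c+\alpha)^2\le\gamma/2<1$. Extend the martingale by
\[
s_{n+1}:=s_n+\theta(\xi-\E\xi)e .
\]
Then $U_{n+1}=(1-\theta^2\sigma^2)U_n>0$, and $g'$ is blocked at stage $n+1$. Its relative distance $\alpha'$ is positive because $\theta<1$ and $\sigma>0$. It satisfies
\[
(1-\theta^2\sigma^2)\,\alpha'^2=\E\xi^2-(2\theta-\theta^2)\sigma^2 .
\]
Using $\theta^2(1+\alpha^2)=\theta$, we obtain
\[
(1-\theta^2\sigma^2)(\alpha'^2-\alpha^2)=\eta(c^2-\alpha^2)-\theta\sigma^2
=\eta\,\theta\,(c+\alpha)\bigl[\alpha\bigl(\alpha(c-\alpha)-2\bigr)+\eta(c+\alpha)\bigr].
\]
Since $\alpha(c-\alpha)\le c^2/4$ and $1/c<\alpha\le c$, the square bracket is at most $-\gamma/c+2c\eta=-3\gamma/(4c)$. Also $\theta(c+\alpha)\ge c/(1+c^2)$. Therefore
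\[
\alpha'^2\le\alpha^2-\frac{3\eta\gamma}{4(1+c^2)} .
\]
The decrement depends only on $c$, so Case 1 is reached after finitely many stages.
\end{proof}

\paragraph{Proofs of the theorems}
We apply the above notation to $f$ and the independent variables $Y_1,\dots,Y_d$. Then
\[
R_k(b;\hat p)=\|f-f_k^b\|_2^2\qquad\text{and}\qquad V_k=\|f-\bar f_k\|_2^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
\emph{Upper bound.} The first inequality in \eqref{eq:nine} is Lemma~\ref{lem:upper}. For the second, we argue as in \citet[Prop.~2.5]{zahm2020}. The Gaussian Poincar\'e inequality states that $\operatorname{Var}g(Y_{>k})\le\sum_{i>k}a_i\E(\partial_ig(Y_{>k}))^2$ for smooth real $g$. Apply it to each component of $f(y_{\le k},\cdot)$, sum over the components, and average over $y_{\le k}$. Finally, $|\partial_if|\le\|Df\|_{\op}$ and $\tau_{d_\eps}\le\eps\tr(\A)$ give \eqref{eq:nine-eps}.

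\emph{Optimality.} Choose $c\in(1,\sqrt8)$ with $1+c^2>C$, and take $N$, $F$ and $v_k$ from Lemma~\ref{lem:lower}. Let $d:=N+2$, and let $\A$ be arbitrary. For $3\le i\le d$, realize $\xi_{i-2}$ as a step function of $Y_i$ with one jump, at a point $t_i$. This makes $F$ a bounded, piecewise constant function of $y_{>2}$.

Smoothing $F$ creates new values near the jumps, so we use a second component to penalize base points there. For $\delta>0$, let $F_\delta$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\delta$. Then $\sup|F_\delta|\le\sup|F|$, and $F_\delta=F$ wherever $|y_i-t_i|>\delta$ for all $i\ge3$. Define
\[
\Gamma_\delta(y):=\sum_{i=3}^d\vartheta\Bigl(2-\frac{|y_i-t_i|}\delta\Bigr),\qquad
f(y):=y+\frac1\delta\bigl(F_\delta(y)\,e_1+3\Gamma_\delta(y)\,e_2\bigr).
\]
Both $F_\delta$ and $\Gamma_\delta$ are smooth and depend only on $y_{>2}$, so $\varphi=f^{-1}$ is an additive coupling layer.

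Let $\delta\to0$. The event $\Omega:=\{|Y_i-t_i|>2\delta\text{ for all }i\ge3\}$ has probability $1-o(1)$. Hence $\delta f\to Fe_1$ in $L^2$, and so $\delta^2V_{k+2}\to v_k$ for $0\le k<N$. Now let $b\in\R^d$. All $o(1)$ terms below are uniform in $b$.

If $|b_i-t_i|\le\delta$ for some $i\ge3$, then $\Gamma_\delta(b)\ge1$, while $\Gamma_\delta(Y)=0$ on $\Omega$. The second component of $f-f_2^b$ gives
\[
\delta^2R_2(b;\hat p)\ge9\,\Prob(\Omega)\ge(1+c^2)v_0-o(1).
\]
Otherwise, on $\Omega$ the functions $F_\delta$ and $F$ agree at $Y$ and at every point $(Y_{\le k+2},b_{>k+2})$. The first component and Lemma~\ref{lem:lower} then give some $k<N$ with
\[
\delta^2R_{k+2}(b;\hat p)\ge(1+c^2)v_k-o(1).
\]
Since $\min_{k<N}v_k>0$ and $1+c^2>C$, every sufficiently small $\delta$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Step 1: conditional means.} We use the rotation argument of Maurey and Pisier \citep{pisier1986}. Let $Y'$ be an independent copy of $Y$, and put
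\[
Y^\theta:=(Y_{\le k},\ Y_{>k}\cos\theta+Y'_{>k}\sin\theta),\qquad\theta\in[0,\pi/2].
\]
For each $\theta$, the vector $Y^\theta$ has the law of $Y$. Its derivative in $\theta$ is independent of $Y^\theta$ and has the law of $(0,Y_{>k})$. Minkowski's inequality and \eqref{eq:gauss} give
\[
\bigl(\E|f(Y^0)-f(Y^{\pi/2})|^r\bigr)^{1/r}\le W_k:=\frac\pi2M_r\sqrt{(r-1)\tau_k}.
\]
The case $k=0$ shows that $\|f\|_r<\infty$. Jensen's inequality then gives $\|f-\bar f_k\|_r\le W_k$ for all $k$.

\emph{Step 2: the base point.} Orthogonality is not available in $L^r$, so we use a doubling argument. The numbers $W_0>\dots>W_{d-1}$ are positive. Partition $\{0,\dots,d-1\}$ into the intervals on which $\lceil\log_2W_k\rceil$ is constant. Denote their left endpoints by $j_1>j_2>\dots$, and put $j_0:=d$ and $\omega_n:=2^{\lceil\log_2W_{j_n}\rceil}$. Then $\omega_{n+1}\ge2\omega_n$, and $W_k\le\omega_n<2W_k$ for $j_n\le k<j_{n-1}$.

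We choose $b$ by induction on $n$ so that
\begin{equation}\label{eq:doubling}
\|f_k^b-\bar f_{j_n}\|_r\le\omega_1+\dots+\omega_n\qquad\text{for }j_n\le k\le j_{n-1}.
\end{equation}
The function $\bar f_{j_{n-1}}-\bar f_{j_n}$ is a conditional expectation of $f-\bar f_{j_n}$, so its $L^r$-norm is at most $\omega_n$. Hence \eqref{eq:doubling} for $k=j_{n-1}$ follows from the previous stage, or from $f_d^b=\bar f_d=f$ if $n=1$. For $k>j_n$, the function $\bar f_{j_n}$ does not depend on $y_k$. By Fubini's theorem, we can therefore choose $b_k$, for $k=j_{n-1},\dots,j_n+1$ in turn, so that $\|f_{k-1}^b-\bar f_{j_n}\|_r\le\|f_k^b-\bar f_{j_n}\|_r$. This proves \eqref{eq:doubling}. Consequently, for $j_n\le k<j_{n-1}$,
\[
\|f-f_k^b\|_r\le\|f-\bar f_{j_n}\|_r+2\omega_n\le3\omega_n\le6W_k .
\]
The bound $\|f-f_k^b\|_r\le6W_k$ is trivial for $k=d$.

\emph{Step 3: change of density.} By H\"older's inequality with respect to $\hat p$,
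\[
R_k(b;\mu)\le\Delta_r(\mu)\,\|f-f_k^b\|_r^2\le9\pi^2(r-1)\,\Delta_r(\mu)\,M_r^2\,\tau_k .
\]
Taking $k=d_\eps$ proves the first claim.

For the second claim, fix $\beta<\frac12$ with $L_\beta K_\beta<\infty$, and take $w$ from \eqref{eq:w}. Since $\E e^{\beta|Z|^2}=(1-2\beta)^{-d/2}$, we have
\[
\Delta_4(p)=\frac{(\E\,w(Z)^2)^{1/2}}{\E\,w(Z)}\le K_\beta(1+\beta)^{d/2}(1-2\beta)^{-d/4},\qquad M_4^2\le L_\beta(1-2\beta)^{-d/4}.
\]
Multiplying these bounds and taking the infimum over $\beta$ gives $\Delta_4(p)M_4^2\le C_\varphi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

\begin{proof}
(i) We may assume that $M_r<\infty$. First let $m=1$. Fix $u\in\R^{d-1}$ and put $g(t):=f(u,t)-f(u,0)$. The restriction of $g$ to either half-line has an odd $C^1$ extension to $\R$. Applying the Gaussian Poincar\'e inequality to the two extensions and averaging gives $\E|g(Y_d)|^2\le a_d\,\E|g'(Y_d)|^2$. Averaging over $u$ yields $R_{d-1}(0;\hat p)\le M_2^2\tau_{d-1}\le M_r^2\tau_{d-1}$.

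Now let $r>m\ge2$, and put $Y^t:=(Y_{\le k},tY_{>k})$ for $t\in(0,1]$. The density of $Y^t$ is at most $t^{-m}$ times that of $Y$. Hence $\E\|D_{Y^t}f\|_{\op}^r\le t^{-m}M_r^r$. Put $v:=2r/(r-2)$. The inequalities of Minkowski and H\"older, together with \eqref{eq:gauss}, give
\[
R_k(0;\hat p)^{1/2}\le\int_0^1\bigl(\E\|D_{Y^t}f\|_{\op}^r\bigr)^{1/r}\bigl(\E|Y_{>k}|^v\bigr)^{1/v}dt\le\frac r{r-m}\,M_r\sqrt{(v-1)\tau_k}.
\]
The claim follows from $v-1=(r+2)/(r-2)$.

(ii) Here $m\ge2$. We use the standard logarithmic cut-off on $\R^m$,
\[
h_n(v):=\vartheta\Bigl(\frac1n\log\frac1{|v|}-1\Bigr),\qquad h_n(0):=1 .
\]
It is smooth, equals $1$ for $|v|\le e^{-2n}$, and vanishes for $|v|\ge e^{-n}$. Since $|\nabla h_n(v)|\le\sup|\vartheta'|/(n|v|)$, we have $\int|\nabla h_n|^m=O(n^{1-m})$. The density of $Y_{>k}$ is bounded, so $\E|\nabla h_n(Y_{>k})|^m\to0$.

Let $f_n(y):=y+Nh_n(y_{>k})\,e_1$. Its inverse $\varphi_n(x)=x-Nh_n(x_{>k})\,e_1$ is an additive coupling layer. We have $\|Df_n-\I\|_{\op}=N|\nabla h_n|$, and hence $M_r\to1$ for $r\le m$. On the other hand, the first component of $f_n(y)-f_n(y_{\le k},0)$ equals $-N$ whenever $|y_{>k}|\ge e^{-n}$. Thus
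\[
R_k(0;\hat p)\ge N^2\,\Prob(|Y_{>k}|\ge e^{-n})\to N^2 .
\]
Finally,
\[
\|(D_x\varphi_n)^\top D_x\varphi_n-\I\|_F^2=2N^2|\nabla h_n(x_{>k})|^2+N^4|\nabla h_n(x_{>k})|^4 .
\]
Since $X_{>k}$ has the law of $Y_{>k}$, the expectation of this quantity tends to $0$ when $m\ge4$.
\end{proof}

\end{document}
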